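\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Extraordinary eigenvalues and radii of meromorphy]{Extraordinary eigenvalues of complex-symmetric Toeplitz matrices\\ and Hadamard's radii of meromorphy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $T_n=[c_{|i-j|}]_{i,j=0}^{n-1}$, where $c_0,c_1,\ldots$ is any complex sequence of at most exponential growth. The eigenvalues of $T_n$ fall into two symmetry types. We show that the $j$th largest eigenvalue $\lambda_j(n)$ of either type satisfies $\limsup\max(1,|\lambda_j(n)|)^{1/n}=\max(1,1/R_{j-1})$, where $R_{j-1}$ is the radius of the largest disc in which $\sum c_lw^l$ is meromorphic with fewer than $j$ poles. We also show that some power of $n$ is exceeded in modulus by only boundedly many eigenvalues if and only if $c_l$ is an exponential polynomial plus a polynomially bounded sequence. In particular, if $T_n$ has at most two eigenvalues of modulus larger than $n$ for all large $n$, then up to polynomially bounded entries it is a multiple of a Kac--Murdock--Szeg\H{o} matrix. The main tool is a finite-$n$ inequality that bounds the singular values of a corner block of these non-normal matrices in terms of the eigenvalues of the finite sections.
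\end{abstract}

\maketitle

\section{Introduction}

This paper takes up a question raised by the work of Fikioris \cite{Fik} and of Fikioris and Mavrogordatos \cite{FM} on the Kac--Murdock--Szeg\H{o} matrix $K_n(\rho)=[\rho^{|i-j|}]$ with $\rho\in\mathbb C$. For $|\rho|>1$, exactly two eigenvalues of $K_n(\rho)$ grow exponentially with $n$. We ask what determines this number, and which other Toeplitz matrices have only a few large eigenvalues. We therefore consider
\begin{equation}\label{eq:T}
T_n=\left[c_{|i-j|}\right]_{i,j=0}^{n-1},\qquad c_l\in\mathbb C,\qquad \limsup_{l\to\infty}|c_l|^{1/l}<\infty .
\end{equation}
The growth condition, which is our only assumption, says that $F(w)=\sum_{l\ge0}c_lw^l$ converges near $w=0$. We adopt the terminology of \cite{FM}.

\begin{definition}
An eigenvalue $\lambda$ of $T_n$ is \emph{extraordinary} if $|\lambda|>n$. Let $T_n^-$ and $T_n^+$ be the restrictions of $T_n$ to the invariant subspaces of skew-symmetric and symmetric vectors ($y_{n-1-i}=\mp y_i$). Their eigenvalues are of \emph{type-1} and \emph{type-2}, respectively. We count them with algebraic multiplicity and order them so that $|\lambda_1^\pm(n)|\ge|\lambda_2^\pm(n)|\ge\cdots$.
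\end{definition}

Ref.~\cite{FM} proves that $K_n(\rho)$ has one extraordinary eigenvalue of each type when $|\rho|$ is large, and describes the curves on which the count can change. Earlier, Trench \cite{Tr1,Tr2} studied Hermitian Toeplitz matrices whose entries are exponential polynomials, and gave conditions under which all but a bounded number of eigenvalues obey a law of Szeg\H{o} type. Bogoya, B\"ottcher, and Grudsky \cite{BBG} found the asymptotics of the extreme eigenvalues of Hermitian Toeplitz matrices with polynomially increasing entries. All these works begin with entries of a prescribed form. Our first result needs no such form.

For $j\ge0$, let $R_j\in(0,\infty]$ be Hadamard's $j$th radius: the radius of the largest disc centered at $0$ to which $F$ extends meromorphically with at most $j$ poles, counted with multiplicity.

\begin{theorem}\label{th:rates}
For every sequence as in \eqref{eq:T}, every $j\ge1$, and either sign,
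\begin{equation}\label{eq:rates}
\limsup_{n\to\infty}\,\max\bigl(1,|\lambda_j^\pm(n)|\bigr)^{1/n}=r_j,\qquad\text{where } r_j=\max(1,1/R_{j-1}).
\end{equation}
\end{theorem}

Thus the two large eigenvalues of $K_n(\rho)$ come from the single pole of $1/(1-\rho w)$. If $F$ fails to be meromorphic in the unit disc, the number of extraordinary eigenvalues is unbounded. Our second result also detects growth that is slower than exponential.

\begin{theorem}\label{th:structure}
For a sequence as in \eqref{eq:T}, the following are equivalent.

\noindent(i) For some $A$, the number of eigenvalues of $T_n$ with $|\lambda|>n^A$ is bounded in $n$.

\noindent(ii) The same holds for the eigenvalues of at least one of the two types.

\noindent(iii) There are a number $B\ge0$, finitely many (possibly no) distinct $\rho_i$ with $|\rho_i|>1$, and nonzero polynomials $Q_i$ such that
\begin{equation}\label{eq:form}
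c_l=\sum_iQ_i(l)\rho_i^{\,l}+O(l^B),\qquad l\to\infty .
\end{equation}

If \eqref{eq:form} holds, put $p=\sum_i(1+\deg Q_i)$. Then for every $A>B+1$ and all large $n$, exactly $p$ eigenvalues of each type satisfy $|\lambda|>n^A$.
\end{theorem}

In the language of \cite{FM}, this immediately gives a converse result.

\begin{corollary}
If the matrices \eqref{eq:T} have at most $k$ extraordinary eigenvalues for all large $n$, then \eqref{eq:form} holds with $2p\le k$. If $k=2$, then $T_n=aK_n(\rho)+[d_{|i-j|}]$ for some $a,\rho\in\mathbb C$ and some polynomially bounded sequence $d_l$.
\end{corollary}

Table~\ref{tab} lists some examples.

\begin{table}[h]
\begin{tabular}{|l|l|l|}
\hline
$c_l$ & $r_1,r_2,r_3,\ldots$ & eigenvalues of each type beyond $n^A$\\ \hline
$\rho^l$ & $|\rho|,1,1,\ldots$ & $1$\\ \hline
$l\rho^l$ & $|\rho|,|\rho|,1,\ldots$ & $2$\\ \hline
$\rho^l/(l+1)$ & $|\rho|,|\rho|,|\rho|,\ldots$ & unboundedly many\\ \hline
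$\rho^l+\exp((1+\mathrm i)\sqrt l)$ & $|\rho|,1,1,\ldots$ & unboundedly many\\ \hline
\end{tabular}
\smallskip
\caption{Examples with $\rho\in\mathbb C$, $|\rho|>1$, $A>1$, and $n$ large.}\label{tab}
\end{table}

For real $c_l$ the moduli of the eigenvalues are singular values. These dominate the singular values of the Hankel block in a corner of $T_n$, and Theorem~\ref{th:rates} then follows rather directly from Hadamard's theorem. For complex $c_l$ that argument is unavailable: Weyl's inequalities bound eigenvalues by singular values and not conversely, and a nonzero Hankel operator can even be quasinilpotent \cite{Meg}. Our main work is to prove a reverse inequality, Theorem~\ref{th:reverse}, in which the eigenvalues of all sections up to size $(1+\delta)n$ are used together.

\section{Preliminaries}

This section collects classical facts in the form in which we use them. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\asymp$ for two-sided bounds with positive constants. The constant $C$ may change from line to line. For a sequence $d$, put
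\[
\mathcal H_G(d,n)=[d_{n+i+j}]_{i,j=0}^{G-1},\qquad \Delta_G(d,n)=\det\mathcal H_G(d,n),\qquad\Delta_0=1 .
\]

\begin{lemma}[Hadamard \cite{Had}]\label{lem:had}
If $\sum d_lw^l$ converges near $0$ and has Hadamard radii $R_0,R_1,\ldots$, then $\limsup_n|\Delta_G(d,n)|^{1/n}=1/(R_0\cdots R_{G-1})$.
\end{lemma}

Let $\mathcal L$ be a linear functional on $\mathbb C[x]$ with moments $\mu_l=\mathcal L(x^l)$. Put $\mathsf H_m=[\mu_{i+j}]_{i,j=0}^{m-1}$, $D_m=\det\mathsf H_m$, and $D_0=1$, and suppose that $D_1,\ldots,D_{N+1}\ne0$. The monic orthogonal polynomials of $\mathcal L$ satisfy, for $m\le N$,
\[
p_{m+1}=(x-b_m)p_m-a_mp_{m-1},\qquad h_m=\mathcal L(p_m^2)=\frac{D_{m+1}}{D_m},\qquad a_m=\frac{h_m}{h_{m-1}},
\]
with $a_0=0$; see \cite{Chi}. Define
\[
q_m(x)=\sum_{l\ge m}\frac{\mathcal L(y^lp_m(y))}{x^{l+1}},\qquad u_m=\frac{p_m}{x^m},\qquad v_m=\frac{x^{m+1}q_m}{h_m},
\]
so that $u_m(\infty)=v_m(\infty)=1$. Finally, let $P_{i,j}$ solve the same recurrence in $j$, with $P_{i,i-1}=0$ and $P_{i,i}=1$. Then $P_{0,j}=p_j$, and $P_{i,j}$ is the characteristic polynomial of the tridiagonal matrix with diagonal $b_i,\ldots,b_{j-1}$, subdiagonal $a_{i+1},\ldots,a_{j-1}$, and superdiagonal $1,\ldots,1$.

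\begin{lemma}\label{lem:op}
For indices in the above range,
\begin{gather}
p_{m+1}q_m-p_mq_{m+1}=h_m,\label{eq:wr}\\
P_{i,j}P_{i+1,j+1}-P_{i,j+1}P_{i+1,j}=h_j/h_i,\label{eq:block}\\
\sum_{i,l}(\mathsf H_m^{-1})_{il}\,x^iy^l=\frac{p_m(x)p_{m-1}(y)-p_{m-1}(x)p_m(y)}{h_{m-1}(x-y)} .\label{eq:cd}
\end{gather}
If $h_mv_m/v_{m-1}=\sum_{l\ge0}\gamma_lx^{-l}$, then
\begin{equation}\label{eq:tail}
\det[\gamma_{i+l}]_{i,l=0}^{G-1}=D_{m+G}/D_m .
\end{equation}
If the Hankel determinants $D_m'$ of $P\mapsto\mathcal L((2+x)P)$ do not vanish, then, with $D'_{-1}=0$,
\begin{equation}\label{eq:b}
2+b_m=\frac{D'_{m+1}D_m}{D_{m+1}D'_m}+\frac{D_{m+1}D'_{m-1}}{D_mD'_m}.
\end{equation}
\end{lemma}

\begin{proof}
The $q_m$ obey the three-term recurrence for $m\ge1$, and $q_1=(x-b_0)q_0-h_0$. Induction gives \eqref{eq:wr} and \eqref{eq:block}, while \eqref{eq:cd} is the Christoffel--Darboux formula. Iterating $q_m/q_{m-1}=a_m/(x-b_m-q_{m+1}/q_m)$ expands $h_{m-1}q_m/q_{m-1}=\sum\gamma_lx^{-l-1}$ in a $J$-fraction. By Heilermann's formula \cite[Theorem 11]{Kra}, its Hankel determinant of order $G$ is $h_m^Ga_{m+1}^{G-1}\cdots a_{m+G-1}=h_m\cdots h_{m+G-1}$, which is \eqref{eq:tail}. For \eqref{eq:b}, insert $p_m(-2)=(-1)^mD'_m/D_m$ in the recurrence.
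\end{proof}

The next lemma represents the two types by such functionals. Let $x=2\cos\theta$, and let $\omega$ be one of the weights $1$, $2+x$, $2-x$, $4-x^2$. The polynomials $\phi_l(x)$ orthonormal for $\omega\,d\theta/2\pi$ on $[0,\pi]$ are given, respectively, by
\[
\sqrt\omega\,\phi_l=2\cos l\theta,\quad 2\cos(l+\tfrac12)\theta,\quad 2\sin(l+\tfrac12)\theta,\quad 2\sin(l+1)\theta,
\]
except that $\phi_0=\sqrt2$ when $\omega=1$. With that exception they are monic.

\begin{lemma}\label{lem:cheb}
Let $f=c_0+2\sum_{l=1}^{n'}c_l\cos l\theta$ and $2m+1\le n'$. For the four weights, the matrix $S_m=\bigl[\frac1{2\pi}\int_0^\pi\phi_i\phi_lf\omega\,d\theta\bigr]_{i,l=0}^{m-1}$ represents $T^+_{2m-1}$, $T^+_{2m}$, $T^-_{2m}$, $T^-_{2m+1}$, respectively. Its entries are
\[
c_{|i-l|}+c_{i+l},\quad c_{|i-l|}+c_{i+l+1},\quad c_{|i-l|}-c_{i+l+1},\quad c_{|i-l|}-c_{i+l+2},
\]
where in the first case row $0$ and column $0$ are divided by $\sqrt2$.
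\end{lemma}

\begin{proof}
The entries follow from the product formulas for sines and cosines. The same entries result from writing $T_n^\pm$ in the normalized basis $\mathbf e_j\pm\mathbf e_{n-1-j}$, ordered from the center outward.
\end{proof}

\section{Eigenvalues produced by poles}

Subtracting from $F$ its principal parts at finitely many poles $1/\rho_i$ amounts to writing
\begin{equation}\label{eq:split}
c_l=E(l)+d_l,\qquad E(l)=\sum_iQ_i(l)\rho_i^{\,l}.
\end{equation}
With such a splitting we associate
\[
p=\sum_i(1+\deg Q_i),\qquad \beta=\prod_i|\rho_i|^{1+\deg Q_i},\qquad W(n)=\max(1,|d_0|,\ldots,|d_n|).
\]
Here $p$ is the number of poles removed. The following lemma is the easy direction of our results; finite-rank splittings of this kind go back to Trench \cite{Tr1,Tr2}.

\begin{lemma}\label{lem:poles}
Suppose that $\max(1,\limsup|d_l|^{1/l})<t$ and that $t<|\rho_i|$ for all $i$. Then, for either sign and all large $n$:

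\noindent(i) $T_n^\pm$ has $p$ eigenvalues of modulus larger than $t^n$, and the others have modulus at most $CnW(n)$;

\noindent(ii) $|\lambda_1^\pm(n)\cdots\lambda_p^\pm(n)|\asymp\beta^n$;

\noindent(iii) $|\Delta_p(c,n)|\asymp\beta^n$, and every $\mathcal H_G(E,n)$ has rank at most $p$.
\end{lemma}

\begin{proof}
The case $p=0$ is trivial. Otherwise write $E(l)=\mathbf a^T\mathsf A^l\mathbf b$ for $l\in\mathbb Z$, where the $p\times p$ matrix $\mathsf A$ has one Jordan block for each $\rho_i$, and put $\mathsf B=\mathsf A^{-1}$. Since $E$ satisfies no recurrence of order less than $p$, the vector $\mathbf b$ is cyclic for $\mathsf A$ and $\mathsf B$, and $\mathbf a$ is cyclic for their transposes.

We have $\mathcal H_G(E,n)=[\mathbf a^T\mathsf A^i]\,\mathsf A^n\,[\mathsf A^j\mathbf b]$, and for $G=p$ the outer factors are invertible. As $\|\mathsf B^n\|W(n+2p)\to0$, this proves (iii).

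Let $U$ have rows $\mathbf a^T\mathsf B^i$ and let $V$ have columns $\mathsf B^i\mathbf b$, for $0\le i<n$. Both have bounded norms. Let $\Sigma$ be the matrix that reverses the order of coordinates. The identity $E(|l|)=E(l)+E(-l)-E(-|l|)$ gives
\[
T_n=U\mathsf A^{n-1}V\Sigma+\Sigma U\mathsf A^{n-1}V+Z,\qquad Z=[d_{|i-j|}-E(-|i-j|)],
\]
with $\|Z\|\le CnW(n)$. Restrict to the range of $I\pm\Sigma$, and let $Z^\pm$ be the restriction of $Z$. For $|\lambda|>\|Z\|$ we obtain
\begin{equation}\label{eq:sec}
\det(\lambda I-T_n^\pm)=\det(\lambda I-Z^\pm)\,\det(\mp\mathsf A^{n-1}/\lambda)\,\det\Xi_n(\lambda),
\end{equation}
where $\Xi_n(\lambda)=V(I\pm\Sigma)(I-Z/\lambda)^{-1}U\mp\lambda\mathsf B^{n-1}$.

As $n\to\infty$, $V(I\pm\Sigma)U\to\Xi=\sum_{i\ge0}\mathsf B^i\mathbf b\,\mathbf a^T\mathsf B^i$. This matrix is invertible. Indeed, suppose that $\Xi\mathbf y=0$, and write
\[
\sum_{i\ge0}(\mathbf a^T\mathsf B^i\mathbf y)w^i=\frac{P(w)}{\det(I-w\mathsf B)},\qquad\deg P<p .
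\]
The denominator has no zeros on the spectrum of $\mathsf B$, so $\Xi\mathbf y=0$ means $P(\mathsf B)\mathbf b=0$. Cyclicity gives first $P=0$ and then $\mathbf y=0$.

Consequently, for large $C$ and $n$, we have $|\det\Xi_n(\lambda)-\det\Xi|\le\frac12|\det\Xi|$ in the annulus $CnW(n)\le|\lambda|\le t^n$. Applied to \eqref{eq:sec}, the argument principle gives (i) and Jensen's formula gives (ii).
\end{proof}

\section{Functionals with moderate Hankel determinants}

Information on eigenvalues gives two-sided bounds on determinants. In this section we convert such bounds into bounds on entries of an inverse matrix.

\begin{definition}
The functional $\mathcal L$ is \emph{$(N,\Omega)$-moderate} if $|\mu_l|\le N^{3(l+1)}$ for all $l\ge0$, and if $|D_m|^{\pm1}$, $|h_m|^{\pm1}$, $|a_m|$, and $|b_m|$ are at most $\Omega$ for $m\le N$.
\end{definition}

The functions $u_m$ and $v_m$ are then analytic for $N^3<|x|\le\infty$.

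\subsection{A bound for $u_mv_m$}
For a fixed bounded complex Jacobi matrix, $u_mv_m$ is known to be locally bounded in the resolvent set; see \cite{Bec}. We need a uniform bound at radii far below the norm of that matrix. Step 2 of the proof is an elementary form of the avalanche principle of Goldstein and Schlag \cite{GS}.

\begin{lemma}\label{lem:green}
For every $\epsilon\in(0,1)$ there is a $K$ with the following property. If $N\ge K$, $\Omega\ge N^K$, and $\mathcal L$ is $(N,\Omega)$-moderate, then
\[
|u_m(x)v_m(x)|\le\Omega^K\qquad\text{for } |x|\ge\Omega^\epsilon,\quad m\le(1-\epsilon)N .
\]
\end{lemma}

\begin{proof}
Put $\eta=\epsilon/6$. Throughout, $K$ is large in terms of $\eta$.

\emph{Step 1: two circles.} Let $\nu(r)$ be the number of zeros of $p_N$ in $|x|\le r$. Among the radii $r=\Omega^{\eta^{2i+1}}$, $0\le i<\lceil1/\eta\rceil$, there is one with $\nu(r)-\nu(r^{\eta^2})\le\eta N$.

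The polynomials $P_{i,j}$ with $0\le i\le j\le N$ have at most $N^3$ zeros $\xi$ in all. We can therefore choose $X\in[r^{1/3},2r^{1/3}]$ with $\bigl||\xi|-X\bigr|\ge X/N^4$ for all these zeros, and $X'\in[r/2,r]$ with the same property. Then
\begin{equation}\label{eq:radii}
X^2\le X'\le\Omega^\eta,\qquad \nu(X')\le\nu+\eta N,\quad\text{where }\nu=\nu(X^\eta).
\end{equation}
There is an integer $L\ge4$, depending only on $\eta$, such that $X^L\ge\Omega^4$. In particular, we may assume that $X^\eta\ge4N^7$.

On $|x|=X$ we have
\begin{equation}\label{eq:factor}
\max(X,|\xi|)/(2N^4)\le|x-\xi|\le2\max(X,|\xi|).
\end{equation}
Since $|\xi|\le3\Omega$ by Gershgorin's theorem, it follows that
\begin{equation}\label{eq:Pbounds}
X^{(j-i)/2}\le|P_{i,j}(x)|\le\Omega^{2(j-i)} .
\end{equation}
In the same way, \eqref{eq:Pbounds} holds on $|x|=X'$.

\emph{Step 2: ratios are local.} By \eqref{eq:block} and \eqref{eq:Pbounds}, on both circles
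\[
\left|\frac{P_{i,l+1}P_{i+1,l}}{P_{i,l}P_{i+1,l+1}}-1\right|\le\Omega^2X^{-(l-i)}\le\Omega^{-2}\qquad\text{if } l-i\ge L .
\]
Given $m\le j\le N$, put $m'=\max(0,m-L)$ and multiply these ratios over $0\le i<m'$ and $m\le l<j$. There are at most $N^2$ factors and the product telescopes, so
\begin{equation}\label{eq:local}
\left|\frac{p_j\,P_{m',m}}{p_m\,P_{m',j}}-1\right|\le\frac12 .
\end{equation}
Together with \eqref{eq:Pbounds}, this gives
\begin{equation}\label{eq:ratios}
|p_m/p_j|\le\Omega^{3L}\quad(m\le j\le N),\qquad |p_{m+1}/p_m|\le\Omega^{3L}\quad(m<N).
\end{equation}

\emph{Step 3: induction on $m$.} Let $|x|=X$. Summing \eqref{eq:wr}, we find
\begin{equation}\label{eq:sum}
u_mv_m=\frac{x}{h_m}\sum_{j=m}^{N-1}\frac{h_j\,p_m^2}{p_jp_{j+1}}+\frac{x\,p_m^2}{h_m}\,\frac{q_N}{p_N}.
\end{equation}
By \eqref{eq:ratios}, the first term has modulus at most $\Omega^{7L}$. The bound on the moments gives $|q_N|\le(N^3/X)^N\prod(N^3+|\xi|)$, where $\xi$ runs over the zeros of $p_N$. The quotient $(N^3+|\xi|)/\max(X,|\xi|)$ never exceeds $2$, and for $\nu$ of the zeros it is at most $2X^{\eta-1}$. Hence, by \eqref{eq:factor},
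\[
|q_N/p_N|\le(4N^7)^NX^{-N-(1-\eta)\nu}\le X^{-N-\nu+2\eta N}.
\]

Let $M_m=\prod\max(1,|\xi|/X)$, the product being over the zeros of $p_m$. Then $X^mM_m$ is the geometric mean of $|p_m|$ on the circle, and $|p_m|\le(2X)^mM_m$. Put $m_*=\lfloor(N+\nu-4\eta N)/2\rfloor<N$. For $m\le m_*$, \eqref{eq:sum} yields
\[
|u_mv_m|\le\Omega^{7L}+\Omega^2M_m^2X^{-\eta N}.
\]
Suppose that $M_m\le\Omega^{11L}$, as is true for $m=0$. Since $N$ is large, we get $|u_mv_m|\le\Omega^{8L}$. Jensen's formula for $u_mv_m$ in $|x|\ge X$ then improves the assumption to $M_m\le\Omega^{8L}$, and \eqref{eq:ratios} gives $M_{m+1}\le\Omega^{11L}$. By induction,
\begin{equation}\label{eq:ind}
\max_{|x|=X}|u_mv_m|\le\Omega^{8L},\qquad M_m\le\Omega^{8L}\qquad(m\le m_*).
\end{equation}

\emph{Step 4: the size of $m_*$.} By \eqref{eq:radii} and \eqref{eq:ind}, $p_{m_*}$ has at most $2L^2$ zeros outside $|x|=X'$. Apply the argument principle on that circle to \eqref{eq:local}, with $m=m_*$ and $j=N$. It shows that $\nu(X')\ge m_*-2L^2-L$. Therefore $\nu\ge m_*-2\eta N+2$ by \eqref{eq:radii}, and
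\[
2m_*\ge N+\nu-4\eta N-2\ge N+m_*-6\eta N .
\]
So $m_*\ge(1-\epsilon)N$, and the lemma follows from \eqref{eq:ind} and the maximum principle.
\end{proof}

\subsection{A corner of the inverse}
The exponent in Lemma~\ref{lem:green} is large. We now obtain a small exponent, at the price of moving the index by a bounded amount.

\begin{lemma}\label{lem:corner}
For every $\delta\in(0,\frac12)$ and every integer $G\ge1$ there is a $K$ with the following property. Let $N\ge K$ and $\Omega\ge N^K$, let $\mathcal L$ be $(N,\Omega)$-moderate, and let $\delta N\le m\le(1-\delta)N$. Then for some $m_1\in[m,m+6G]$, all entries in the trailing $9G\times9G$ block of $\mathsf H_{m_1}^{-1}$ have modulus at most $\Omega^{24/G}$.
\end{lemma}

\begin{proof}
Put $X=\Omega^{1/G^2}$, and let $\|\cdot\|$ denote the maximum modulus on $|x|=X$. Constants depend only on $\delta$ and $G$, and $K$ is chosen last. We consider only indices $j\le(1-\delta/2)N$.

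\emph{Step 1: the norm is almost multiplicative.} By Lemma~\ref{lem:green}, $|u_jv_j|\le\Omega^{K_1}$ for $|x|\ge X^{1/4}$, where $K_1$ is a constant. Jensen's formula gives $\prod\max(1,|\xi|/X^{1/4})\le\Omega^{K_1}$ over the zeros of $p_j$. In particular, only boundedly many zeros have $|\xi|>X^{1/2}$.

Choose a circle about $0$, with radius in $[X^{2/3},2X^{2/3}]$, whose distance from those zeros is at least $X^{2/3}/C$. On this circle the remaining factors of $u_j=\prod(1-\xi/x)$ have a product of modulus between $\frac12$ and $2$. So $1/C\le|u_j|\le2\Omega^{K_1}$ there, and hence $|v_j|\le C\Omega^{K_1}$.

By Cauchy's estimates, $u_j$ and $v_j$ are thus within $\Omega^{-1}$, in the norm $\|\cdot\|$, of polynomials in $1/x$ of bounded degree. For such polynomials $\|PQ\|\asymp\|P\|\|Q\|$, by rescaling and compactness. Since $\|u_j\|,\|v_j\|\ge1$, we conclude that
\begin{equation}\label{eq:mult}
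\|u_iv_j\|\asymp\|u_i\|\,\|v_j\|,\qquad 1\le\|u_j\|,\|v_j\|\le C\Omega^{K_1}.
\end{equation}

\emph{Step 2: regular indices.} Put $\vartheta_j=|h_j|\,\|v_j\|/\|u_j\|$. Identity \eqref{eq:wr} reads $u_jv_{j-1}-1=x^{-2}a_ju_{j-1}v_j$, so \eqref{eq:mult} gives
\begin{equation}\label{eq:theta}
\frac{\vartheta_j}{\vartheta_{j-1}}\asymp X^2\,\frac{\|u_jv_{j-1}-1\|}{\|u_jv_{j-1}\|}.
\end{equation}
Call $j$ \emph{regular} if $\|u_jv_{j-1}\|\le2$. By \eqref{eq:theta}, we always have $\vartheta_j\le CX^2\vartheta_{j-1}$, and we have $\vartheta_j\ge X\vartheta_{j-1}$ when $j$ is not regular. Since $|\log\vartheta_j|\le C\log X$, runs of indices that are not regular have bounded length. Hence there are consecutive regular indices $m_0<m\le m_1$ within a bounded distance of $m$.

\emph{Step 3: estimates at $j=m_0$ and $j=m_1$.} Here $\|u_j\|$ and $\|v_{j-1}\|$ are bounded by a constant. After division by $(xy)^{j-1}$, the right-hand side of \eqref{eq:cd} becomes
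\[
\frac{x\,u_j(x)u_{j-1}(y)-y\,u_{j-1}(x)u_j(y)}{h_{j-1}(x-y)} .
\]
For $|x|=X$ and $|y|=2X$, this has modulus at most $C/\vartheta_{j-1}$. Therefore
\begin{equation}\label{eq:entries}
\bigl|(\mathsf H_j^{-1})_{j-1-i,\,j-1-l}\bigr|\le C(2X)^{i+l}/\vartheta_{j-1}.
\end{equation}
The trailing $G\times G$ minor of $\mathsf H_j^{-1}$ equals $D_{j-G}/D_j$. Thus $\Omega^{-2}\le CX^{G(G-1)}\vartheta_{j-1}^{-G}$, and so $\vartheta_{j-1}\le X^{3G}$.

Next, the Schwarz lemma gives $|v_{j-1}|\ge\frac12$ for $|x|\ge CX$. The coefficients of $h_jv_j/v_{j-1}$ therefore satisfy $|\gamma_l|\le C\vartheta_j(CX)^l$. By \eqref{eq:tail}, $\Omega^{-2}\le CX^{G(G-1)}\vartheta_j^G$, and so $\vartheta_j\ge X^{-3G}$.

It follows that $X^{m_1-1-m_0}\le\vartheta_{m_1-1}/\vartheta_{m_0}\le X^{6G}$, whence $m_1\le m+6G$. Moreover, $1/\vartheta_{m_1-1}\le CX^2/\vartheta_{m_1}\le CX^{3G+2}$. For $j=m_1$ and $i,l<9G$, the right-hand side of \eqref{eq:entries} is then at most $X^{24G}=\Omega^{24/G}$.
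\end{proof}

\section{A reverse Weyl inequality}

We can now prove the inequality on which both main results rest. It concerns finitely many entries, and its constant does not depend on them. The essential point is that the exponent of $\Gamma$ does not grow with $G$.

\begin{theorem}\label{th:reverse}
Let $k\ge0$ and $G\ge1$ be integers, and let $0<\delta\le1$. There is a $C=C(k,G,\delta)$ with the following property. Fix a sign, and let $n\ge C$, $\Lambda>0$, $\Gamma\ge1$, and $1\le\beta\le n$. Suppose that, for $0\le m\le(1+\delta)n$,

\noindent(a) $|c_m|\le\Lambda n^m$;

\noindent(b) at most $k$ eigenvalues of $T_m^\pm$ have modulus larger than $\Lambda$;

\noindent(c) $\Gamma^{-1}\beta^m\le\prod_j\max\bigl(1,|\lambda_j^\pm(m)|/\Lambda\bigr)\le\Gamma\beta^m$.

\noindent Then
\begin{equation}\label{eq:reverse}
\prod_{j=1}^G\max\Bigl(1,\frac{\sigma_j(\mathcal H_G(c,n))}{\Lambda}\Bigr)\le n^C\beta^n\,\Gamma^{700}.
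\end{equation}
\end{theorem}

\begin{proof}
Put $n'=\lfloor(1+\delta)n\rfloor$ and $N=\lfloor n'/2\rfloor-2$. In Lemma~\ref{lem:cheb}, take $\omega=1$ for the sign $+$ and $\omega=2-x$ for the sign $-$. In either case the weight $(2+x)\omega$ belongs to the same sign.

\emph{Step 1: a moderate functional.} By (b), the matrices $T^\pm_m$ with $m\le n'$ have at most $2kn$ eigenvalues with $|\lambda|>\Lambda$ in all. Choose $\varrho\in[n^2\Lambda,2n^2\Lambda]$ such that $\bigl||\lambda|-\varrho\bigr|\ge\varrho/n^2$ for each of them, and let $|z|=1/\varrho$. For these eigenvalues,
\[
|\lambda|/(4n^4\Lambda)\le|1-z\lambda|\le2|\lambda|/\Lambda .
\]
The other eigenvalues contribute a factor between $\frac12$ and $2$ to $|\det(I-zT_m^\pm)|$. Hence (c) gives
\begin{equation}\label{eq:dets}
n^{-C}\Gamma^{-1}\beta^m\le|\det(I-zT_m^\pm)|\le n^C\Gamma\beta^m\qquad(m\le n').
\end{equation}

Define
\[
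\mathcal L(P)=\frac1{2\pi\beta^2}\int_0^\pi P(2\cos\theta)\,(1-zf)\,\omega\,d\theta,
\]
so that $[\mathcal L(\phi_i\phi_l)]_{i,l<m}=\beta^{-2}(I-zS_m)$. By Lemma~\ref{lem:cheb}, \eqref{eq:dets}, and $\beta\le n$, the numbers $|D_m|^{\pm1}$ and $|D'_m|^{\pm1}$ are at most $n^C\Gamma$ for $m\le N+1$. By \eqref{eq:b}, the numbers $|h_m|^{\pm1}$, $|a_m|$, and $|b_m|$ are then at most $n^C\Gamma^4$ for $m\le N$.

The trigonometric polynomial $x^l\omega$ has degree at most $l+1$, and the moduli of its coefficients sum to at most $2^{l+2}$. So (a) gives $|\mu_l|\le4(2n)^l\le N^{3(l+1)}$. Thus $\mathcal L$ is $(N,\Omega)$-moderate with $\Omega=n^K\Gamma^4$, for any sufficiently large constant $K$.

\emph{Step 2: a polynomial in $z$.} Choose integers $i_0,l_0$ such that $l_0-i_0\in\{G,G+1\}$, and such that $i_0+l_0=n$ for the sign $+$ and $i_0+l_0=n-1$ for the sign $-$. Put $m=l_0+G$. Let $Y$ be the $G\times G$ block of $S_m$ whose first entry is in position $(i_0,l_0)$. It does not meet the diagonal, and by Lemma~\ref{lem:cheb} and (a),
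\begin{equation}\label{eq:Y}
\|Y\mp\mathcal H_G(c,n)\|\le G\Lambda n^{2G}.
\end{equation}
Let $\mathcal I$ and $\mathcal I'$ consist of $J$ of the rows and $J$ of the columns of this block, and put
\[
g(z)=\det(I-zS_m)\,\det\bigl[(I-zS_m)^{-1}\bigr]_{\mathcal I,\mathcal I'} .
\]
By Jacobi's theorem on complementary minors, $g$ is, up to sign, a minor of $I-zS_m$. It is therefore a polynomial, and $g(z)=z^J\det Y_{\mathcal I,\mathcal I'}+O(z^{J+1})$.

\emph{Step 3: a bound for $g$.} Fix $z$ with $|z|=1/\varrho$. Since $m=n/2+O(G)$, Lemma~\ref{lem:corner} applies with $\delta/4$ in place of $\delta$. It provides an index $m_1$, which may depend on $z$. By the binomial theorem, the coefficient of $\phi_l$ in $x^i$ has modulus at most $i^{\,i-l}$. Passing from the monomials to the $\phi_l$, we find that the entries in the trailing $9G\times9G$ block of $(I-zS_{m_1})^{-1}$ have modulus at most $n^C\Omega^{24/G}$.

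Now $g(z)$ is also, up to sign, a minor of $I-zS_{m_1}$. By Jacobi's theorem again, it is $\pm\det(I-zS_{m_1})$ times a minor of that trailing block, of order $J+m_1-m\le7G$. Using \eqref{eq:dets} and $2m_1\le n+C$, we obtain
\[
|g(z)|\le n^C\Gamma\beta^n\,\Omega^{168}\le n^{C'}\beta^n\Gamma^{700}.
\]

This holds on the whole circle. By Cauchy's estimate, every $J\times J$ minor of $Y$ has modulus at most $n^C\Lambda^J\beta^n\Gamma^{700}$. The same bound, with a larger $C$, holds for $\sigma_1(Y)\cdots\sigma_J(Y)$, which is the norm of the $J$th compound matrix of $Y$. As $J\le G$ is arbitrary, \eqref{eq:reverse} holds with $Y$ in place of $\mathcal H_G(c,n)$, and \eqref{eq:Y} completes the proof.
\end{proof}

\section{Extraordinary eigenvalues}

Fix $\kappa\ge1$ with $|c_l|\le\kappa^{l+1}$ for all $l$. Condition (a) of Theorem~\ref{th:reverse} then holds whenever $n,\Lambda\ge\kappa$. For a splitting \eqref{eq:split}, the rank bound in Lemma~\ref{lem:poles}(iii) gives
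\begin{equation}\label{eq:rank}
\sigma_{G}(\mathcal H_G(d,n))\le\sigma_J(\mathcal H_G(c,n)),\qquad G=J+p .
\end{equation}

\subsection{Growth rates}

\begin{proof}[Proof of Theorem \ref{th:rates}]
Let $s=\lim_jr_j\ge1$, so that $F$ is meromorphic in $|w|<1/s$. Take $t>s$ such that $F$ has no pole on $|w|=1/t$, and remove the poles inside that circle. By Lemma~\ref{lem:poles}(i), for large $n$ the number of eigenvalues of $T_n^\pm$ with $|\lambda|>t^n$ equals the number of poles removed. That number is at least $j$ exactly when $r_j>t$. Hence the left-hand side of \eqref{eq:rates} is at most $r_j$, with equality if $r_j>s$ or $r_j=1$.

There remains the case $r_j=s>1$. Then $F$ has $p<j$ poles in $|w|<1/s$ and is meromorphic in no larger disc. Remove these poles. All Hadamard radii of $\sum d_lw^l$ equal $1/s$, so Lemma~\ref{lem:had} gives
\begin{equation}\label{eq:full}
\limsup_{n\to\infty}|\Delta_G(d,n)|^{1/n}=s^G\qquad\text{for every }G .
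\end{equation}

Suppose that \eqref{eq:rates} fails. Then there is a $t\in(1,s)$ with $|\lambda_j^\pm(m)|\le t^m$ for all large $m$. Choose $\delta\le1$ and $s'$ with $t<t^{1+\delta}<s'<s$. For large $n$, Theorem~\ref{th:reverse} applies with
\[
k=j-1,\qquad\Lambda=t^{(1+\delta)n},\qquad\beta=1,\qquad\Gamma=(2\kappa)^{2kn}.
\]
It gives $\sigma_J(\mathcal H_G(c,n))\le n^C\Lambda\Gamma^{700/J}$ for $J\le G$. Fix $J$ so large that $t^{1+\delta}(2\kappa)^{1400k/J}<s'$, and put $G=J+p$. By \eqref{eq:rank}, the smallest singular value of $\mathcal H_G(d,n)$ is eventually at most $(s')^n$. The others are at most $s^{n+o(n)}$. This contradicts \eqref{eq:full}.
\end{proof}

\subsection{Boundedly many extraordinary eigenvalues}

Lemma~\ref{lem:had} does not distinguish between polynomial and subexponential growth. For Theorem~\ref{th:structure} we need the following substitute, whose proof adapts Hadamard's argument.

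\begin{lemma}\label{lem:sub}
Let $\limsup|d_n|^{1/n}\le1$. Suppose that, for some $G\ge1$ and $C_1\ge0$ and all large $n$,
\begin{equation}\label{eq:sub}
|\Delta_G(d,n)|\le n^{C_1}W(2n)^{1/4}\,W(n+2G)^{G-1}.
\end{equation}
Then $d_n=O(n^B)$ for some $B$.
\end{lemma}

\begin{proof}
Put $\eta=2^{-G-2}$ and $B=4C_1+6/\eta$, and suppose that $d_n(n+1)^{-B}$ is unbounded. Let $\psi$ be the least concave majorant of $\log^+\bigl(|d_n|(n+1)^{-B}\bigr)$. It is nonnegative, increasing, unbounded, and $o(n)$. It therefore has infinitely many vertices, at which it touches the sequence. The function $\varphi(n)=\psi(n)+B\log(n+1)$ satisfies
\[
W(n)\le e^{\varphi(n)},\qquad\varphi(2n)\le2\varphi(n),\qquad\varphi(n+1)-\varphi(n)\to0,
\]
and $|d_n|=e^{\varphi(n)}$ infinitely often.

Let $\ell_j=\limsup_n\log|\Delta_j(d,n)|/\varphi(n)$ and $\epsilon_j=j-\ell_j\in[0,\infty]$. Then $\epsilon_1=0$, while $\epsilon_G\ge\frac14$ by \eqref{eq:sub}. Hence there is a first $j\in[1,G-1]$ with $\epsilon_{j+1}>2\epsilon_j+\eta$. For this $j$ we have $\epsilon_j<\frac14$ and $\ell_{j+1}+\ell_{j-1}<2\ell_j-\eta$.

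Put $y_n=\Delta_j(d,n)$ and $\ell=\ell_j-\eta/4>\frac12$. The Desnanot--Jacobi identity
\[
y_{n-1}y_{n+1}-y_n^2=\Delta_{j+1}(d,n-1)\,\Delta_{j-1}(d,n+1)
\]
shows that, for large $n$,
\begin{equation}\label{eq:geom}
|y_n|\ge e^{\ell\varphi(n)}\quad\Longrightarrow\quad\Bigl|\frac{y_{n-1}y_{n+1}}{y_n^2}-1\Bigr|\le e^{-\eta\varphi(n)/2}\le n^{-3}.
\end{equation}
The sequence $|y_n|e^{-\ell\varphi(n)}$ is unbounded. Choose a large $m$ at which it is at least $1$ and at least as large as at $m-1$. Then $y_{m-1}\ne0$ by \eqref{eq:geom}. With $\gamma=\varphi(m+1)-\varphi(m)>0$, concavity gives
\[
\log|y_m/y_{m-1}|\ge\ell\bigl(\varphi(m)-\varphi(m-1)\bigr)\ge\ell\gamma+\frac{\ell B}{(m+1)^2}\ge\ell\gamma+\sum_{n\ge m}2n^{-3}.
\]
As long as the premise of \eqref{eq:geom} holds, the step from $n$ to $n+1$ lowers this logarithmic ratio by at most $2n^{-3}$. The ratio therefore stays at least $\ell\gamma\ge\ell(\varphi(n+1)-\varphi(n))$, which preserves the premise. By induction, $|y_n|$ grows exponentially. This contradicts $|y_n|\le Ce^{j\varphi(n)}$ and $\varphi(n)=o(n)$.
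\end{proof}

\begin{proof}[Proof of Theorem \ref{th:structure}]
Lemma~\ref{lem:poles}(i) shows that (iii) implies the final assertion, and hence (i). Clearly (i) implies (ii).

Assume (ii). For one sign and some $k$ and $A\ge1$, every $T_m^\pm$ has at most $k$ eigenvalues with $|\lambda|>m^A$. Theorem~\ref{th:rates} gives $r_{k+1}=1$. So $F$ is meromorphic in the unit disc, with $p\le k$ poles. Removing them, we get a splitting \eqref{eq:split} with $\limsup|d_l|^{1/l}\le1$.

Apply Theorem~\ref{th:reverse} with $\delta=1$, $\Lambda=(2n)^A$, and the $\beta$ of this splitting. For large $m\le2n$, Lemma~\ref{lem:poles} shows that the first $p$ factors in (c) have a product between $\Lambda^{-p}\beta^m/C$ and $C\beta^m$. At most $k$ further factors differ from $1$, and they are at most $CnW(2n)$. For bounded $m$ and large $n$, the whole product is $1$. Thus (c) holds with $\Gamma=n^CW(2n)^k$.

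Take $J=p+2800k+1$ and $G=J+p$, and write $\sigma_j=\sigma_j(\mathcal H_G(c,n))$. By Lemma~\ref{lem:poles}(iii), $\sigma_1\cdots\sigma_p\ge|\Delta_p(c,n)|\ge\beta^n/C$. Hence \eqref{eq:reverse} gives
\[
\sigma_J^{\,J-p}\le n^CW(2n)^{700k},\qquad\text{so that}\qquad\sigma_J\le n^CW(2n)^{1/4}.
\]
By \eqref{eq:rank}, the sequence $d$ satisfies \eqref{eq:sub}. Lemma~\ref{lem:sub} now gives (iii).
\end{proof}

\subsection{Scope of the results}

\begin{remark}
The upper limit in \eqref{eq:rates} is a true limit when $r_j>\lim_ir_i$, by the first paragraph of the proof. In general it is not. Let $c_l=2^l$ when $l$ is a factorial, and $c_l=0$ otherwise. Then $r_1=2$, but $\|T_n\|=e^{o(n)}$ along the factorials $n$.
\end{remark}

\begin{remark}
Symmetry cannot be dropped, since a strictly triangular Toeplitz matrix is nilpotent whatever its entries. Nor can $n^A$ be replaced by $n$ in the count of Theorem~\ref{th:structure}: the constant sequence $c_l=2$ has $p=0$ and produces the eigenvalue $2n$. Finally, we have not proved Theorems~\ref{th:rates} and~\ref{th:structure} for entries that grow faster than exponentially.
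\end{remark}

\end{document}
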